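# The Exact Growth Rate of Demonstration Complexity for One-Sided Lipschitz Systems: Relay Chain Policies and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of demonstrations needed to practically stabilize an unknown nonlinear system grows with its dimension $d$. The system has one-sided Lipschitz constant $L\ge0$ in the Euclidean norm. Each noise-free demonstration lasts a time $\tau$ and shrinks the state by a factor $e^{-\lambda\tau}$. The goal is convergence from radius $R$ to radius $c$ at a rate $\alpha<\lambda$, with a fixed, sufficiently large overshoot. For fixed parameters and $R/c$ large in terms of $d$, the worst-case number of demonstrations for a deterministic learner is $\sigma^{-d}\log(R/c)$ up to factors polynomial in $d$, where
$$\sigma=\frac{\sinh((\lambda-\alpha)\tau/2)}{\sinh((\lambda+\alpha+2L)\tau/2)}.$$
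The upper bound is attained by *relay chain policies*, which scale the endpoint of a demonstration outward and request the next one there. The lower bound holds for all controllers built from the recorded input values, and for arbitrary controllers when no continuity in the input is assumed. Policies that replay complete demonstrations from starts fixed in advance need exponentially more data. When demonstrations are accurate and $(L+\alpha)\tau\le1/(4d)$, only $2d$ of them are needed per halving of the radius.

## I. Introduction

For *linear systems*, the data needed for stabilization are well understood. There are explicit controller formulas [2], exact informativity conditions [3], and sharp sample counts [4].

For *nonlinear systems* without a parametric model, Siegelmann and Mallada [1] introduced chain policies, which store finitely many control signals and replay one recorded near the current state. Using recurrent Lyapunov functions (see also [5]), they showed that $O((3/\rho)^d\log(R/c))$ trajectories suffice, where $\rho<1/2$ depends on the system and the desired rate. Later work treats Hamiltonian reachability [6] and adaptively sampled predictive control [7]. Lower bounds are known for statistical learning from expert episodes [8], [9], and entropy bounds count the open-loop inputs needed over long horizons [10].

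To our knowledge, none of these results identifies the base of the exponential in $d$. This leaves open whether the trade-off between rate and data in [1] belongs to the problem or to the method. It also leaves open whether incremental data collection can reduce the worst-case count, and when the exponential can be avoided.

We answer these questions for the Euclidean one-sided Lipschitz class. The main idea is that a replay need not make progress on its own. If it ends too far from the origin, then it ends close to an outward rescaling of the recorded endpoint, and a second demonstration can take over there. Handing a state to another controller goes back to sequential composition [13] and appears as bootstrapping in [1, Theorem 4]. Querying an expert at visited or perturbed states is familiar from imitation learning [11], [12]. What is new is the particular rescaling and its optimality.

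**Contributions.**

1. **Exact growth rate.** For demonstrations of duration $\tau$, the complexity has base $1/\sigma$ (Corollary 1). The lower bound against arbitrary controllers uses dynamics that are only measurable in the input.
2. **Exponential gain from incremental learning.** With starts fixed in advance and demonstrations replayed in full, the base is a strictly larger, explicit number (Theorem 3).
3. **Unlimited duration.** For infinite demonstrations obeying an exponential bound with gain $K$, the base is determined within a factor $\sqrt2$, and exactly if $K=1$ (Theorem 4).
4. **Nearly linear complexity.** The exponential disappears for accurate demonstrations with $(L+\alpha)\tau\le1/(4d)$ (Proposition 1).

**Organization.** Section II defines the problem. Section III constructs relay chain policies. Section IV proves their optimality and the two extensions. Section V gives examples, and Section VI concludes.

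**Notation.** $\|\cdot\|$ is the Euclidean norm, $x\cdot y$ the inner product, and $B_r$ the closed ball of radius $r$ about the origin. We write $[a]_+=\max\{a,0\}$.

## II. Preliminaries

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^d,\quad u\in U\subseteq\mathbb R^m,$$
with $d\ge4$, $m$ arbitrary, and a known input $u^*$ such that $f(0,u^*)=0$. Signals are measurable and locally bounded. The solution from $x$ under a signal $v$ is $\phi(t,x,v)$.

**Assumption 1 (Regularity).** The field $f$ is Borel, bounded on bounded sets, and locally Lipschitz in $x$ uniformly in $u$.

**Assumption 2 (One-Sided Lipschitz Bound).** For a known $L\ge0$,
$$(f(y,u)-f(z,u))\cdot(y-z)\le L\|y-z\|^2\quad\text{for all }y,z,u.$$

As in [1], no continuity in $u$ is imposed. Any global Lipschitz constant in $x$ is an admissible $L$. Solutions exist for all $t\ge0$ and satisfy
$$\|\phi(t,y,v)-\phi(t,z,v)\|\le e^{Lt}\|y-z\|.\tag{1}$$

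### A. Demonstration Complexity

Fix $\tau>0$, $K\ge1$ and $0<\alpha<\lambda$.

**Definition 1 (Demonstration).** A demonstration from a *start* $z$ is a signal $v$ on $[0,\tau]$, together with its trajectory, such that
$$\|\phi(\tau,z,v)\|\le e^{-\lambda\tau}\|z\|,\qquad\max_{t\le\tau}\|\phi(t,z,v)\|\le K\|z\|.$$

**Assumption 3 (Stabilizability).** A demonstration exists from every start.

Exponential stabilizability with gain $K$ and rate $\bar\lambda$, the hypothesis of [1, Theorem 3], gives Assumption 3 with $\lambda=\bar\lambda-(\ln K)/\tau$.

A *controller* is any nonanticipating map from state paths to signals. Given $C\ge1$ and $0<c\le R$, it *succeeds* if closed-loop solutions from $B_R$ exist for all time and every closed-loop solution from $B_R$ satisfies, wherever it is defined,
$$\|x(t)\|\le Ce^{-\alpha t}\|x(0)\|+c.\tag{2}$$

**Definition 2 (Demonstration Complexity).** A deterministic learner chooses starts one at a time, and an expert returns a demonstration from each. The learner may also run finitely many free experiments, with initial states and signals of its choice. It then outputs a controller. We denote by $N^*$ the least number of demonstrations with which some learner succeeds for every system satisfying Assumptions 1–3 and every expert.

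Keep $L,\lambda,\alpha,\tau,K,C$ fixed. A complexity $N$ has *base at most* $\beta$ if $\limsup_dN^{1/d}\le\beta$ for every fixed $R/c$. It has *base at least* $\beta$ if, for every $\beta'<\beta$, we have $\liminf_dN^{1/d}\ge\beta'$ for all sufficiently large fixed $R/c$. It has *base* $\beta$ if both hold.

We use the constants
$$b=e^{-(L+\alpha)\tau},\quad g=e^{-(L+\lambda)\tau},\quad\sigma=\frac{b-g}{1-bg},\quad s=\sqrt{\frac{1-b^2}{1-g^2}},$$
$$H=K+e^{L\tau},\qquad C_0=He^{2\alpha\tau},\qquad\varepsilon=bc/H.$$
This $\sigma$ equals the one in the abstract. With $\theta=\arcsin\sigma$, direct expansion gives
$$\cos\theta=\frac{\sqrt{(1-b^2)(1-g^2)}}{1-bg},\qquad\delta_*:=1+s^2-2s\cos\theta=\sigma(b-gs^2).\tag{3}$$

### B. Spherical Caps

A cap of angular radius $\vartheta\le\pi/2$ on the unit sphere of $\mathbb R^n$, $n\ge2$, has normalized measure $\omega_n(\vartheta)$ with
$$\frac{\sin^{n-1}\vartheta}{\sqrt{2\pi n}}\le\omega_n(\vartheta)\le\frac{\sin^{n-1}\vartheta}{2}.\tag{4}$$
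To see this, compare the cap with its base disc and with the hemisphere on that disc.

Böröczky and Wintsche [14, Theorem 1.1] proved that, for $d\ge4$ and acute $\vartheta$, the sphere of $\mathbb R^d$ has a covering by such caps in which no point is covered more than $400d\ln d$ times. By (4), this covering uses at most
$$1003\,d^{3/2}(\ln d)\sin^{1-d}\vartheta\tag{5}$$
caps.

## III. Relay Chain Policies

Our policies read the state $y$ every $\tau$ units of time. On $B_\varepsilon$ they apply $u^*$, and elsewhere they replay a stored demonstration. We write $y^+$ for the next sampled state. The first lemma adapts the argument of [1, Theorem 2].

**Lemma 1 (Convergence).** Let $\Omega\supseteq B_R$. Let $V:\Omega\to[0,\infty)$ vanish on $B_\varepsilon$ and satisfy $V(y)\le e^{\alpha\tau}\|y\|$ on $B_R$. Suppose that the replay from each $y\in\Omega\setminus B_\varepsilon$ stays in $B_{HV(y)}$, ends in $\Omega$, and satisfies $V(y^+)\le e^{-\alpha\tau}V(y)$. Then (2) holds with $C=C_0$.

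*Proof.* From $y\in B_\varepsilon$, (1) bounds the state by $e^{L\tau}\varepsilon\le c\le R$, so $V(y^+)\le\varepsilon/b=c/H$. By induction, the sampled states satisfy
$$V(y_k)\le\max\{e^{-\alpha k\tau}V(y_0),\,c/H\}.$$
On $[k\tau,(k+1)\tau]$ the norm is therefore at most $\max\{He^{\alpha\tau}e^{-\alpha k\tau}\|y_0\|,c\}$. This gives (2). ∎

A *cell* $(z,\ell,\delta)$ consists of a demonstration from a start $z$ with $\|z\|\le s\ell$, and the ball $\{y:\|y-z\|^2\le\delta\ell^2\}$. We call $\ell$ its *level*. If $z^+$ is the recorded endpoint, the *successor* of the cell is given by
$$z'=e^{(\lambda-\alpha)\tau}z^+,\qquad\ell'=e^{-\alpha\tau}\ell,\qquad\delta'=\delta_*-\frac{\delta_*-\delta}{bg}.\tag{6}$$
Definition 1 ensures that $\|z'\|\le s\ell'$.

**Lemma 2 (Relay).** Replay the demonstration of a cell from any $y$ in its ball. Then either $\|y^+\|\le\ell'$ or $\|y^+-z'\|^2<\delta'\ell'^2$.

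*Proof.* Put $q=g/b$, so that $z^+=qz'$. By (1), $\|y^+-qz'\|^2\le\delta\ell'^2/b^2$. Stewart's identity gives
$$q\|y^+-z'\|^2+(1-q)\|y^+\|^2=\|y^+-qz'\|^2+q(1-q)\|z'\|^2.$$
If $\|y^+\|>\ell'$, it follows that
$$\frac{\|y^+-z'\|^2}{\ell'^2}<\frac{\delta-(b-g)(b-gs^2)}{bg}.$$
By (3), $(b-g)(b-gs^2)=(1-bg)\delta_*$, so the right side equals $\delta'$. ∎

The point $\delta_*$ is a repelling fixed point of (6). Starting anywhere below it, $\delta$ becomes nonpositive after finitely many steps, and then the first alternative must hold.

**Definition 3 (Relay Chain Policy).** Let
$$\Delta=\frac{\alpha\tau}{\lceil\alpha\tau/\ln(1/s)\rceil},\qquad\ell_j=Re^{-j\Delta}\quad(j\ge0).$$
Let $\theta_0=\arcsin((1-1/d)\sigma)$ and $\delta_0=1+s^2-2s\cos\theta_0$. Let $\Xi$ be the set of centers of a covering (5) with radius $\theta_0$.

1. For each $\xi\in\Xi$ and each $\ell_j>\varepsilon$, create the cell $(s\ell_j\xi,\ell_j,\delta_0)$.
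2. For each cell created, also create its successor, provided $\delta'>0$.
3. At a state outside $B_\varepsilon$, replay a cell of smallest level among those whose balls contain the state.

The policy needs no memory between replays. It differs from the policy of [1] in selecting by level instead of normalized distance.

**Theorem 1 (Guarantee for Relay Chain Policies).** Under Assumptions 1–3, the relay chain policy satisfies (2) with $C=C_0$. It uses at most
$$3000\,d^{3/2}(\ln d)\,\sigma^{1-d}\,J\left\lceil\frac{\ln(R/\varepsilon)}{\Delta}\right\rceil$$
demonstrations, where
$$J=\left\lceil\frac{\ln(d/(s\sigma))}{\ln(1/(bg))}\right\rceil.$$

*Proof.* **Step 1: Covering.** Let $\varepsilon<\|y\|\le R$, and choose $j$ with $\ell_{j+1}<\|y\|\le\ell_j$. Since $e^{-\Delta}\ge s$, the ratio $t=\|y\|/\ell_j$ lies in $[s,1]$. Choose $\xi\in\Xi$ within angle $\theta_0$ of $y$. Then
$$\frac{\|y-s\ell_j\xi\|^2}{\ell_j^2}\le t^2+s^2-2ts\cos\theta_0=\delta_0-(1-t)(1+t-2s\cos\theta_0)\le\delta_0.$$
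So $y$ lies in a cell of level $\ell_j$.

**Step 2: Decrease.** Let $\Omega$ be the union of $B_\varepsilon$ and all the balls. Set $V=0$ on $B_\varepsilon$, and elsewhere let $V(y)$ be the level selected at $y$. Step 1 gives $V(y)\le e^{\alpha\tau}\|y\|$ on $B_R$.

Every cell has $\delta<\delta_*<1$, so by (1) a replay at level $\ell$ stays in $B_{H\ell}$. The number $\ell'$ is again one of the $\ell_j$. Hence $V(y^+)\le\ell'$ in the first case of Lemma 2, by Step 1. In the second case $\delta'>0$ and $y^+$ lies in the successor, so again $V(y^+)\le\ell'$. Lemma 1 applies.

**Step 3: Counting.** We have $\delta_*\le\sigma$ and
$$\delta_*-\delta_0=2s(\cos\theta_0-\cos\theta)\ge s(\cos^2\theta_0-\cos^2\theta)\ge s\sigma^2/d.$$
By (6), each initial cell therefore generates at most $J$ cells, itself included. The bound follows from (5) and $(1-1/d)^{1-d}\le e$. ∎

## IV. Optimality

Throughout this section, fix a slower rate $\alpha_0\in(0,\alpha)$. Write $b_0,\sigma_0$ for $b,\sigma$ evaluated at $\alpha_0$, and put
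$$\kappa=L+\alpha_0,\qquad T=\frac{\ln(2C)}{\alpha-\alpha_0},\qquad\Gamma=\alpha_0T.$$
A trajectory violates (2) if, at some time $t\ge T$,
$$\|x(t)\|\ge e^{-\alpha_0t}\|x(0)\|>2c.\tag{7}$$

### A. A Matching Lower Bound

We construct a system that decays at rate $\alpha_0$ except on a ball selected by the input. Fix $\zeta>0$. For $n\in\mathbb R^d\setminus\{0\}$, let $\gamma_n$ be the Minkowski gauge of the ball with center $n/(2\kappa)$ and radius $(1+\zeta)\|n\|/(2\kappa)$. For inputs $(z,n)\in\mathbb R^{2d}$, define
$$f_0(y,(z,n))=-\alpha_0y-[1-\gamma_n(y-z)]_+\,n,\tag{8}$$
where the last term is zero if $n=0$. We say that the input *acts at* $y$ if this term is nonzero.

**Lemma 3 (Localized Actuation).** The field $f_0$ is continuous and satisfies Assumptions 1 and 2.

*Proof.* The ball defining $\gamma_n$ contains $B_{\zeta\|n\|/(2\kappa)}$, so the last term of (8) is $2\kappa/\zeta$-Lipschitz in $y$. Its norm is at most $\|n\|$, which gives continuity at $n=0$.

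Let $h=y-y'$. Exchanging the points if necessary, assume $n\cdot h\ge0$. Subadditivity of the gauge gives
$$(f_0(y,u)-f_0(y',u))\cdot h\le-\alpha_0\|h\|^2+\gamma_n(h)\,(n\cdot h).$$
The orthogonal projection of $n/\kappa$ onto $\mathbb Rh$ lies on the sphere with diameter $[0,n/\kappa]$, so its gauge is at most one. This says that $\gamma_n(h)(n\cdot h)\le\kappa\|h\|^2$. ∎

Fix a two-dimensional subspace $\Pi\subset\mathbb R^d$. The expert below parks part of the state in $\Pi$, which keeps its inputs from acting on most of $\Pi^\perp$.

**Lemma 4 (A Least Helpful Expert).** Let $0<\chi<\sqrt{1-\sigma_0^2}$. For small enough $\zeta$, system (8) has a demonstration from every start $x$ with the following property. If one of its inputs acts at $r\xi$, where $r>0$ and $\xi\in\Pi^\perp$ is a unit vector, then

1. $x\cdot\xi>\chi\|x\|$, and
2. $\ln r$ lies in an interval that depends only on $x$ and has length $\alpha_0\tau+\ln(4/\chi^2)$.

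*Proof.* From $x=0$, use the zero input. Assume now that $x\ne0$.

**Step 1: The curve.** Put $S=\sqrt{(1-b_0^2)(1-g^2)}$. By (3), there is $g'\in(0,g)$ with $\chi<S/(1-b_0g')$. Define
$$E(t)=e^{-\kappa t},\qquad A=\frac{S}{1-b_0^2}>1,\qquad\beta=\frac{b_0(b_0-g')}{1-b_0^2},$$
$$a=(1+\beta)E-\beta/E,\qquad Q=1-A^2(1-E^2),\qquad P=Q-a^2.$$
Then $a(0)=Q(0)=1$, $a(\tau)=g'$, $Q(\tau)=g^2$, and
$$\kappa a-\dot a=2\kappa(1+\beta)E,\qquad-\dot Q=2\kappa A^2E^2,\qquad\frac{A}{1+\beta}=\frac{S}{1-b_0g'}>\chi.\tag{9}$$

As a function of $E^2$, $P$ is concave, with $P(0)=0$ and $P(\tau)>0$. Thus $P\ge0$ on $[0,\tau]$, and $P\ge P(\tau)$ wherever $\dot P<0$.

For small $\eta>0$, let $k=\sqrt{P+\eta^2}-\eta$. This function is smooth, with $k(0)=0$ and $k^2\le P$. Uniformly on $[0,\tau]$,
$$\frac{d}{dt}k^2=\Big(1-\frac{\eta}{\sqrt{P+\eta^2}}\Big)\dot P\le\dot P+O(\eta).\tag{10}$$

Choose a unit vector $\nu\in\Pi$ orthogonal to $x$, and set
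$$w=ax+k\|x\|\nu,\qquad z=e^{Lt}w,\qquad n=-\alpha_0z-\dot z.$$
Under the input $(z(t),n(t))$, the solution from $x$ is $z(t)$. Since $\|w\|^2\le Q\|x\|^2\le E^2\|x\|^2$, we have $\|z(t)\|\le\|x\|$ and $\|z(\tau)\|\le e^{-\lambda\tau}\|x\|$. So this is a demonstration.

**Step 2: Where it acts.** The input at time $t$ acts only on the open ball with center $o$ and radius $(1+\zeta)\varrho$, where
$$o=e^{Lt}\frac{\kappa w-\dot w}{2\kappa},\qquad\varrho=e^{Lt}\frac{\|\kappa w+\dot w\|}{2\kappa},\qquad\|o\|^2-\varrho^2=-\frac{e^{2Lt}}{2\kappa}\frac{d}{dt}\|w\|^2.\tag{11}$$
Let $X=(1+\beta)e^{-\alpha_0t}\|x\|$, and let $\varphi$ be the angle between $x$ and $\xi$. By (9) and (10),
$$o\cdot\xi=X\cos\varphi,\qquad\|o\|^2-\varrho^2\ge\Big(\frac{A^2}{(1+\beta)^2}-O(\eta)\Big)X^2.$$
For fixed $\eta$, the ratio $\varrho/X$ is bounded uniformly in $x$ and $t$. Choosing first $\eta$ and then $\zeta$ small therefore gives $\|o\|^2-(1+\zeta)^2\varrho^2\ge\chi^2X^2$.

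If the input acts at $r\xi$, then
$$r^2-2rX\cos\varphi+\chi^2X^2<0.$$
This forces $\cos\varphi>\chi$ and $\chi^2X/2<r<2X$. Finally, $\ln X$ varies by $\alpha_0\tau$ during the demonstration. ∎

**Theorem 2 (Lower Bound).** For every $\alpha_0\in(0,\alpha)$,
$$N^*\ge2\sigma_0^{3-d}\,\frac{\ln(R/2c)-\Gamma}{\Gamma+\alpha_0\tau+\ln\big(4/(1-\sigma_0^2)\big)}.\tag{12}$$
If controllers may use only $u^*$ and input values that occur in the demonstrations, the same bound holds even when $f$ is continuous and known to the learner.

*Proof.* Suppose that $N$ is smaller than the right side of (12). Apply Lemma 4 with $\chi$ close to $\sqrt{1-\sigma_0^2}$, and take $u^*=0$.

**Step 1: An untouched trajectory.** Consider the paths $y(t)=e^{-\alpha_0t}r\xi$ on $[0,T]$, where $\xi$ is a unit vector of $\Pi^\perp$ and $2ce^\Gamma<r\le R$. Each satisfies (7) at time $T$. Give the pairs $(\xi,\ln r)$ the product of normalized spherical measure and Lebesgue measure. Their total measure is $\ln(R/2c)-\Gamma$.

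By Lemma 4 and (4), the paths on which a given demonstration acts have measure at most
$$\tfrac12(1-\chi^2)^{(d-3)/2}\big(\Gamma+\alpha_0\tau+\ln(4/\chi^2)\big).$$
Hence, however the $N$ starts are chosen, there is a path on which no recorded input acts. It solves (8) under every signal assembled from those inputs and $u^*$. This proves the second assertion.

**Step 2: Arbitrary controllers.** Append to the input a scalar component, called the key. Retain the last term of (8) only when the full input lies in a Borel set $\mathcal S$. Assumptions 1 and 2 hold for every such $\mathcal S$. Call a number an *atom* of a signal if the key takes that value on a set of times of positive measure. A signal has at most countably many atoms.

Start with $\mathcal S$ empty, and answer each experiment using the current $\mathcal S$. When a demonstration is requested, choose a key that is not an atom of any earlier experiment. Return the demonstration of Lemma 4 with that key, and add its input values to $\mathcal S$. Earlier answers remain correct.

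Every resulting transcript is consistent with a system satisfying Assumption 3. Indeed, it suffices to add $\mathbb R^{2d}\times\{k_*\}$ to $\mathcal S$, where $k_*$ is not an atom of any experiment. So the learner must stop after at most $N$ demonstrations and output a controller.

Feed this controller the path from Step 1, and choose $k_*$ to avoid also the atoms of its response. The path is then a closed-loop solution of an admissible system consistent with all the data, and it violates (2). ∎

**Corollary 1 (Exact Growth Rate).** Fix $C\ge C_0$. Then $N^*$ has base $1/\sigma$. Moreover, whenever $\ln(R/c)\ge2d\ln(2C)$,
$$a_1\,d^{-1}\sigma^{-d}\ln\frac Rc\;\le\;N^*\;\le\;a_2\,d^{3/2}(\ln d)^2\,\sigma^{-d}\ln\frac Rc,$$
where $a_1,a_2>0$ depend only on $L,\lambda,\alpha,\tau,K,C$. The upper bound requires only $R\ge2c$.

*Proof.* Theorem 1 gives the upper bounds. Letting $\alpha_0\uparrow\alpha$ in Theorem 2 gives the base. For the displayed lower bound, take $\alpha_0=(1-1/d)\alpha$. Then $\sigma_0=\sigma(1+O(1/d))$ and $\Gamma=(d-1)\ln(2C)$, and the numerator in (12) is at least $\frac12\ln(R/c)$. ∎

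**Remark 1 (Rate Versus Data).** In our notation, the constant of [1] is $\rho=(b-g)/(1+b)$. Whatever the data, the verification test in [1] limits a ball's radius to half the norm of its center. By (4), that test requires at least $2^d$ Euclidean balls. In contrast, for fixed $g$, the optimal base $1/\sigma$ tends to one as $(L+\alpha)\tau\to0$. Since $\sigma<b$, no improvement in the expert's accuracy brings the base below $e^{(L+\alpha)\tau}$.

### B. The Gain from Incremental Learning

A relay chooses new starts using earlier answers. Let $N^\flat$ be the complexity when all starts are fixed in advance and the controller may only concatenate complete demonstrations and length-$\tau$ segments of $u^*$. The selection rule is arbitrary. Define
$$\theta_\flat=\arcsin b-\arcsin g,\qquad\sigma_\flat=\sin\theta_\flat.$$

**Theorem 3 (Starts Fixed in Advance).** For $C\ge C_0$, the complexity $N^\flat$ has base $1/\sigma_\flat$, which is strictly larger than $1/\sigma$.

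*Proof.* By (3), $\cos\theta_\flat=(1-bg)\cos\theta+bg>\cos\theta$. This gives the strict inequality.

**Step 1: Upper bound.** Use Definition 3 with $\theta_0=\theta_\flat$ and without successors. Expansion gives $\delta_0=(b-gs)^2$. By (1), a replay at level $\ell$ satisfies
$$\|y^+\|\le e^{L\tau}\big(gs+(b-gs)\big)\ell=\ell'.$$
Steps 1 and 2 of Theorem 1 now apply, and (5) gives base at most $1/\sigma_\flat$.

**Step 2: A hard system.** Let $\vartheta=\arcsin b_0-\arcsin g$, and suppose that $N<2\sin^{1-d}\vartheta$. Choose an acute $\vartheta_1>\vartheta$ for which this inequality still holds. Choose $\eta>0$ so small that $\psi=\arcsin(b_0+\eta)$ satisfies $\psi-\arcsin g<\vartheta_1$. Put
$$\mu=g-[\sin(\psi-\vartheta_1)]_+>0,\qquad\eta_1=\eta\min\{b_0/2,\mu\}.$$
Consider $\dot y=w+My$ with input $(w,M)$. The matrix $M$ satisfies $M+M^\top\preceq2LI$ and a sufficiently large norm bound. Take $u^*=(0,LI)$.

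By (4), some unit vector $\xi$ makes an angle of at least $\vartheta_1$ with every nonzero start. Write such a start as $x=\|x\|(\xi\cos\varphi+\nu\sin\varphi)$, with $\varphi\in[\vartheta_1,\pi]$ and a unit vector $\nu\perp\xi$. Put $p=\xi\sin\psi-\nu\cos\psi$. Then
$$p\cdot x=\|x\|\sin(\psi-\varphi)\le(g-\mu)\|x\|.$$

The expert chooses $w$ so that its state moves along the segment from $x$ to $e^{-\lambda\tau}\|x\|\xi$. During the first half of the demonstration, $M-LI$ fixes $p$ and contracts $p^\perp$ by the factor $\eta_1$. During the second half, $M-LI$ is skew-symmetric and rotates $p$ to $\xi$. From the origin, the expert uses $u^*$.

**Step 3: An invariant cone.** Let $y=r\xi+y_\perp$, with $y_\perp\perp\xi$ and $\|y_\perp\|\le\eta r$. Then $p\cdot y\ge b_0r$. Replaying the demonstration from $x$ gives
$$y^+\cdot\xi=e^{L\tau}\big(g\|x\|+p\cdot(y-x)\big)\ge e^{L\tau}(b_0r+\mu\|x\|),$$
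$$\|y^+_\perp\|\le e^{L\tau}\eta_1(2r+\|x\|)\le\eta\,(y^+\cdot\xi).$$
So this cone is invariant and $y^+\cdot\xi\ge e^{-\alpha_0\tau}r$. The same holds under $u^*$.

Starting from $R\xi$, (7) holds at some sampling time whenever $\ln(R/2c)>\Gamma+\alpha_0\tau$. In that case $N^\flat\ge2\sin^{1-d}\vartheta$. Let $\alpha_0\uparrow\alpha$. ∎

For example, $L=1$, $\lambda=2$, $\alpha=1/2$ and $\tau=1/4$ give $1/\sigma\approx3.14$ and $1/\sigma_\flat\approx3.81$. At the same parameter values, the maximum-norm bound of [1] has base $3/\rho\approx23.6$.

### C. Demonstrations of Unlimited Duration

Now replace Definition 1 by infinite trajectories satisfying $\|z(t)\|\le Ke^{-\bar\lambda t}\|z(0)\|$, with $\bar\lambda>\alpha$. Call the resulting complexity $\bar N$. Let $\bar\sigma$ be the supremum of $\sigma$ over $\tau>(\ln K)/(\bar\lambda-\alpha)$, evaluated with $g=Ke^{-(L+\bar\lambda)\tau}$.

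**Theorem 4 (Exponentially Stabilizable Systems).** For sufficiently large fixed $C$, the complexity $\bar N$ has base at most $1/\bar\sigma$ and at least $1/(\sqrt2\,\bar\sigma)$. If $K=1$, its base is exactly
$$\frac{\bar\lambda+\alpha+2L}{\bar\lambda-\alpha}.$$

*Proof.* For the upper bounds, truncate the demonstrations and apply Theorem 1. Use a maximizing $\tau$ if $K>1$, and let $\tau\downarrow0$ if $K=1$.

For the lower bounds, it suffices to construct infinite demonstrations with property 1 of Lemma 4. If $N<2(1-\chi^2)^{(3-d)/2}$, then (4) leaves a whole ray untouched. The proof of Theorem 2 then applies whenever $\ln(R/2c)>\Gamma$.

Put $\bar\kappa=L+\bar\lambda$ and $\chi_1=2\sqrt{\kappa\bar\kappa}/(\kappa+\bar\kappa)$. By (11), while $\dot w=-\bar\kappa w$ and $\zeta$ is small, the input does not act on the ray through $\xi$ if
$$w\cdot\xi\le\chi'\|w\|\quad\text{for a fixed }\chi'<\chi_1.\tag{13}$$

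**Case $K=1$.** Take $w=e^{-\bar\kappa t}x$. Every $\chi<\chi_1$ works, and $\sqrt{1-\chi_1^2}=(\bar\kappa-\kappa)/(\bar\kappa+\kappa)$. Let $\alpha_0\uparrow\alpha$.

**Case $K>1$.** By the intermediate value theorem, there is $\tau$ with $g<b_0$ and
$$\kappa b_0^2(1-g^2)=\bar\kappa g^2(1-b_0^2).$$
The function $\ln Q$ from Lemma 4 is concave, and this equation makes its slope at $\tau$ equal to $-2\bar\kappa$. Hence $Q(t)\le K^2e^{-2\bar\kappa t}$ on $[0,\tau]$. Follow the curve of Lemma 4 until time $\tau$, and continue it by $\dot w=-\bar\kappa w$. This is an admissible infinite demonstration.

Write $p=b_0g$, $h=b_0^2+g^2$ and $D=h-2p^2$, noting that $h>2p$. The equation for $\tau$ gives $\chi_1=2pS/D$. Set
$$\chi_*=S+p\chi_1=hS/D>\chi_1,\qquad g'=g\chi_1/\chi_*.$$
Then $S/(1-b_0g')=\chi_*$, so every $\chi<\chi_*$ works on $[0,\tau]$. It also works afterwards by (13), because $w(\tau)\cdot\xi=g'\,x\cdot\xi$ and $\|w(\tau)\|\to g\|x\|$ as $\eta\to0$.

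Since $S^2=1-h+p^2$ and $\sigma_0^2=(h-2p)/(1-p)^2$,
$$\frac{1-\chi_*^2}{\sigma_0^2}=\frac{(h+2p)(1-p)}{D}\cdot\frac{(h-p^2)(1-p)}{D}.$$
As $h\ge2p$, the first factor is at most $2$ and the second is at most $1$. Thus $\sqrt{1-\chi_*^2}\le\sqrt2\,\sigma_0$. Finally, $\sigma_0$ is at most the value of $\bar\sigma$ at rate $\alpha_0$, and that value tends to $\bar\sigma$ as $\alpha_0\uparrow\alpha$. ∎

## V. Examples with Nearly Linear Complexity

When demonstrations are accurate and $b$ is close to one, the coordinate axes already provide enough directions. The estimate below is the one-step bound of matching pursuit [15].

**Proposition 1 (Coordinate Demonstrations).** Let Assumptions 1–3 hold with $g\le1/(8\sqrt d)$ and $(L+\alpha)\tau\le1/(4d)$. Then $2d\lceil\log_2(R/\varepsilon)\rceil$ demonstrations, from starts fixed in advance, suffice for (2) with $C=C_0$.

*Proof.* Use the starts $\pm2^{-j}R\,\mathbf e_i/\sqrt d$, for $1\le i\le d$ and $1\le j\le\lceil\log_2(R/\varepsilon)\rceil$. If $2^{-j}R<\|y\|\le2^{1-j}R$, select the start $z$ with index $j$ that matches the position and sign of a coordinate of $y$ of largest modulus.

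Then $\|z\|=t\|y\|/\sqrt d$ with $t\in[1/2,1)$, and
$$\|y-z\|^2\le\Big(1-\frac{2t-t^2}{d}\Big)\|y\|^2\le\Big(1-\frac3{4d}\Big)\|y\|^2.$$
By (1),
$$\|y^+\|\le e^{L\tau}\Big(\frac1{8d}+1-\frac3{8d}\Big)\|y\|\le e^{-\alpha\tau}\|y\|.$$
Apply Lemma 1 with $\Omega=B_R$ and $V(y)=\|y\|$ outside $B_\varepsilon$. ∎

### A. Coupled Inverted Pendula

Consider $\ddot q=F(q,\dot q)+G(u)$ with $q\in\mathbb R^n$ and $d=2n$. Here $F$ is an unknown map with a known global Lipschitz bound, and $G$ is an unknown homeomorphism of $\mathbb R^n$. The coupling may be dense. Assumption 2 holds with $L=1+\operatorname{Lip}(F)$.

A cubic path steers any state to the origin in time $\tau=1/(4d(L+\alpha))$, with $K=O(1/\tau)$. For fixed $L$ and any fixed rate $\alpha$, such an expert yields a policy with $O(d\log(dR/c))$ demonstrations and overshoot $O(d)$.

### B. Nonexpansive Systems

Suppose that $L=0$ and that the system is exponentially stabilizable with gain $K$ and rate $\bar\lambda$. Take $\tau=\ln(8K\sqrt d)/\bar\lambda$. Then $2d$ demonstrations per halving of the radius guarantee the rate
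$$\alpha=\frac{\bar\lambda}{4d\ln(8K\sqrt d)}$$
with overshoot $O(K)$. The rate decreases with the dimension, but the amount of data is linear in it.

## VI. Conclusions

For Euclidean one-sided Lipschitz systems with noise-free demonstrations of a given duration, we have shown the following.

1. The worst-case number of demonstrations has base exactly $1/\sigma$, and a chain policy attains it.
2. Among policies that replay complete demonstrations, incremental data collection saves an exponential factor.
3. Accurate demonstrations with $(L+\alpha)\tau\le1/(4d)$ remove the exponential dependence on dimension.

The hard systems have many inputs, and their two-sided Lipschitz constants may greatly exceed $L$. The exact base under a two-sided bound or with few smooth inputs remains open, as does closing the factor $\sqrt2$ in Theorem 4 for $K>1$.
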